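# The Nearest Poisson Binomial Distribution in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we solve the agnostic proper learning problem for sums of independent Bernoulli variables. Given any distribution on $\{0,\dots,n\}$, we find a Poisson binomial distribution whose Total Variation distance from it is within $\varepsilon$ of the minimum, in randomised time polynomial in $n/\varepsilon$. We prove that these distributions are approximated by algebraic varieties of polynomial total degree, although their nets have superpolynomial size. We also treat kernel discrepancies, a smoothed likelihood, mixtures, and weighted sums. Finally, we show that the sample complexity is $n^{1/2+o(1)}$ for every approximation factor in $[1,2)$.

## I. Introduction

Fitting a model to data that it does not describe exactly is a basic task of unsupervised learning [1]. Given samples from an arbitrary distribution $H$, an *agnostic proper learner* returns a member $P$ of the model such that
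$$TV(H,P)\le\kappa\cdot\mathrm{OPT}+\varepsilon ,$$
where $\mathrm{OPT}$ is the distance from $H$ to the model. Minimum distance estimates give $\kappa=3$, and for general models this factor cannot be lowered with a sample size independent of the domain [1], [2]. Reaching $\kappa=1$ means finding the nearest member of the model, which is usually a non-convex problem.

Poisson binomial distributions (PBDs), the laws of sums of $n$ independent Bernoulli variables, are a standard test case for the cost of proper learning. The proper learner of [3] searches the $\varepsilon$-net built in [4]. The smallest nets have size $n(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ once $n=\Omega(\log(1/\varepsilon))$ [5], so such a search cannot take polynomial time. For $\mathrm{OPT}=0$, Diakonikolas, Kane, and Stewart [6] reduced the time to $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ and asked for a polynomial bound. They note that one may assume $n=\mathrm{poly}(1/\varepsilon)$ in that case. For arbitrary $H$, the only published method we know that reaches $\kappa=1$ is the search of a net.

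In this paper, we reach $\kappa=1$ for every $H$ in time polynomial in $n/\varepsilon$. The question of [6] is the special case $\mathrm{OPT}=0$. The degree of our polynomial is large, and we do not try to optimise it.

We share with [6] the plan of reducing the number of distinct parameters, guessing their multiplicities, and solving polynomial systems. Extremal PBDs with few distinct parameters go back to Hoeffding [7]. Our main new fact is that the *product* of the multiplicities can be made polynomial. In elementary symmetric coordinates, which are used for invariant systems in [8], the relevant equations then have polynomially many solutions, and the solver of [9] finds them all. To handle the absolute values in the Total Variation, we locate sign regions through the critical points of a logarithmic barrier, as in [10].

Section II fixes the notation and states the solver. Section III constructs the algebraic cover and shows how to optimise over it. In Section IV, we compute the nearest PBD for several losses. Lastly, Section V gives lower and upper bounds on the sample size and ends with a conjecture.

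## II. Poisson Binomial Distributions and Polynomial Systems

### A. Notation and standard facts

Let $n\ge2$. We identify a vector $(P_0,\dots,P_n)$ with the polynomial $\sum_jP_jz^j$, and norms refer to the coefficients. The set $\mathcal B_n$ of PBDs of order $n$ consists of the products
$$P(z)=\prod_{i=1}^n\big(1+p_i(z-1)\big),\qquad p_i\in[0,1].$$
The mean is $\mu=\sum p_i$ and the variance is $v=\sum p_i(1-p_i)$. We use the following facts.

- Every PBD is unimodal, and $\|P-P'\|_1\le2\sum_i|p_i-p_i'|$.
- By the inequalities of Hoeffding and Bernstein, the mass at distance at least $t$ from $\mu$ is at most
$$2\min\big\{e^{-2t^2/n},\ e^{-t^2/(2v+2t/3)}\big\}.\tag{1}$$
- The Total Variation distance is $TV(H,P)=\frac12\|H-P\|_1=1-\mathrm{ov}(H,P)$, where $\mathrm{ov}(H,P):=\sum_j\min\{H_j,P_j\}$ is the *overlap*.

Our algorithms take rational inputs, output a PBD through its parameters, and fail with probability at most $\beta$. Running times count bit operations and are understood to be polynomial also in the input length and in $\log(1/\beta)$. When there are many subroutine calls, we divide $\beta$ among them.

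### B. Multi-homogeneous systems

We need the following special case of a result of Safey El Din and Schost.

**Theorem 1** ([9, Theorem 1]). *Consider $\nu$ integer polynomial equations in $\nu$ unknowns, given by a straight-line program. Let the unknowns be split into blocks of sizes $\nu_l$, and let every equation have degree at most $e_l\ge1$ in block $l$. Assume that the Jacobian is invertible at every complex solution, and set*
$$\mathcal C:=\frac{\nu!}{\prod_l\nu_l!}\prod_le_l^{\nu_l}.$$
*A randomised algorithm returns a rational univariate representation of the solutions with probability at least $1/2$. Its cost is always polynomial in $\mathcal C$, $\nu$, $\sum e_l$, the size of the program, and the bit length of the coefficients.*

From such a representation one can, in polynomial time, approximate the real solutions and determine the signs of their coordinates [11]. To raise the success probability, we repeat the algorithm and keep all its outputs. Spurious points will do no harm.

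The assumption on the Jacobian will come from the next lemma, proved in Appendix A.

**Lemma 1.** *Let $f_1,\dots,f_r,G$ be polynomials on $\mathbb C^r$ of degree at most $D$, with $r,D\ge1$, and let $\psi=f/G$ on $\{G\ne0\}$. If the coordinates of $b$ are drawn independently and uniformly from a set of at least $(2rD)^{r+2}/\beta$ numbers, then $b$ is a regular value of $\psi$ with probability at least $1-\beta$.*

## III. The Algebraic Cover

In this section, we replace the points of a net by a small number of varieties. We first count these varieties, then prove that they approximate $\mathcal B_n$, and then optimise over them.

**Definition 1.** The *type* of $P\in\mathcal B_n$ is $\tau(P)=(a;d_1,d_2,\dots)$. Here $a$ is the number of parameters equal to $1$, and $d_m$ is the number of distinct values in $(0,1)$ taken by exactly $m$ parameters. The *dimension*, *weight*, and *degree* of a type $\tau$ are
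$$r(\tau):=\sum_md_m,\qquad\omega(\tau):=\prod_m(2m)^{d_m},\qquad\deg\tau:=\frac{r(\tau)!}{\prod_md_m!}\prod_mm^{d_m}.$$

The last expression is Hilbert's formula for the degree of a locus of polynomials with prescribed root multiplicities [12].

For $q\in\mathbb R^{r(\tau)}$, split into blocks $q_m\in\mathbb R^{d_m}$, we set
$$P^\tau(q):=z^a\prod_m\Big(1+\sum_{i=1}^{d_m}q_{m,i}(z-1)^i\Big)^m.\tag{2}$$
Each coefficient $P^\tau_j(q)$ has degree at most $m$ in the block $q_m$.

Let $K_\tau$ be the image of $[0,1]^{r(\tau)}$ under the map $x\mapsto q$ that sends each block $x_m$ to its elementary symmetric functions. The set $K_\tau$ is compact, and $\|q\|_1\le2^n$ on it. For $q\in K_\tau$, the polynomial (2) is the PBD with $a$ parameters equal to $1$, with $m$ copies of each entry of $x_m$, and with all other parameters equal to $0$.

**Remark 1.** If the entries of $x$ are distinct and lie in $(0,1)$, then $q$ is an interior point of $K_\tau$, because the Jacobian of $x\mapsto q$ is a product of Vandermonde determinants. Otherwise, the type of $P^\tau(q)$ has smaller dimension than $\tau$. Its weight is not larger, since $2(m+m')\le2m\cdot2m'$.

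**Example 1.** If all multiplicities equal $1$, then $\deg\tau=1$ and (2) is affine in $q$. In the original parameters, each such distribution appears $r!$ times. For $r\approx\log(1/\varepsilon)$, this redundancy alone is $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$.

**Proposition 1.** *For every $B\ge1$,*
$$\sum_{\omega(\tau)\le B}\deg\tau\le2(n+1)B^3,$$
*and these types can be listed in time polynomial in $nB$.*

*Proof.* There are at most $n+1$ values of $a$. The multinomial factor in $\deg\tau$ counts the orderings $(m_1,\dots,m_r)$ of the multiplicities. For fixed $a$, the sum is therefore at most
$$\sum_{r\ge0}\ \sum_{\prod2m_i\le B}\ \prod_im_i\le B^3\sum_{r\ge0}\Big(\sum_{m\ge1}\frac m{(2m)^3}\Big)^r=B^3\sum_{r\ge0}\Big(\frac{\pi^2}{48}\Big)^r\le2B^3.$$
This also bounds the number of ordered tuples. They are closed under taking prefixes, so a depth-first search lists them. ∎

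### A. Merging the parameters

We move $r$ distinct parameters so that the velocity of $P$ is a finite difference of order $r$. The Fourier Transform shows that such a difference is small when the variance is large.

**Lemma 2.** *Let $P\in\mathcal B_n$ have variance $v$, let $A$ be obtained by deleting $r\ge1$ of its factors, and set $\rho:=\max\{1,v/r\}$. Then*
$$\|(z-1)^rA\|_1\le n\,2^r\rho^{-r/2}.$$

*Proof.* Let $\theta r$ be the variance of $A$. Since $\theta r\ge\max\{0,v-r/4\}$, we have $1+4\theta\ge\rho$. For $|z|=1$ and $y=|z-1|^2\in[0,4]$, each factor satisfies $|1+p(z-1)|^2=1-p(1-p)y$. Hence
$$|(z-1)^rA(z)|^2\le(ye^{-\theta y})^r\le\Big(\frac y{1+\theta y}\Big)^r\le\Big(\frac4{1+4\theta}\Big)^r\le\Big(\frac4\rho\Big)^r.$$
The degree is at most $n$. By Cauchy–Schwarz and Parseval, the $\ell^1$ norm is at most $\sqrt{n+1}\le n$ times the maximum modulus on the circle. ∎

**Lemma 3.** *Let $I$ be one of the intervals $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,1)$. Let $P\in\mathcal B_n$ have variance $v$ and exactly $r\ge3$ distinct parameter values in $I$, with multiplicities $m_1,\dots,m_r$. Set $M:=\prod m_i$ and $\rho:=\max\{1,v/r\}$. These values can be moved within $\bar I$ to give $P'\in\mathcal B_n$ with the same variance, fewer distinct values in $I$, and*
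$$\|P-P'\|_1\le n^3\,2^r\rho^{-r/2}\min\Big\{3^{-r},\frac{(5\rho)^r}M\Big\}.\tag{3}$$

*Proof.* The substitution $p_i\mapsto1-p_i$ reverses $P$, so we may assume $I\subset(0,\frac23)$. Let $x_1<\dots<x_r$ be the values and $\Delta_i:=\prod_{l\ne i}(x_i-x_l)$. On the open set of strictly increasing $r$-tuples in $I$, consider the smooth flow
$$m_i\dot x_i=-\frac{m_1\Delta_1}{\Delta_i},\qquad i=1,\dots,r.$$
Since $\dot x_1=-1$, the maximal solution lasts for a time at most $1/3$. Each $\dot x_i$ has constant sign, so the solution has a limit, which lies on the boundary of the open set. This limit defines $P'$, which has fewer distinct values in $I$.

Since $r\ge3$, we have $\sum_i1/\Delta_i=\sum_ix_i/\Delta_i=0$. The variance is therefore constant along the flow. Partial fractions give
$$\sum_{i=1}^r\frac1{\Delta_i}\,\frac{z-1}{1+x_i(z-1)}=\frac{(-1)^{r-1}(z-1)^r}{\prod_i(1+x_i(z-1))}.$$
Taking the logarithmic derivative of $P$, we obtain
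$$\dot P=\pm\,m_1\Delta_1\,(z-1)^rA,$$
where $A$ is the current PBD with one copy of each $x_i$ deleted.

We bound $\Delta_1$ in two ways. First, $|\Delta_1|\le3^{1-r}$. Second, $x\le3x(1-x)$ on $I$, so $\sum m_ix_i\le3v$ at all times. By the inequality between arithmetic and geometric means,
$$|\Delta_1|\le\prod_{i\ge2}x_i\le\frac{m_1}M\Big(\frac{3v}{r-1}\Big)^{r-1}\le\frac{n(5\rho)^r}M.$$
We apply Lemma 2, use $m_1\le n$, and integrate in time to get (3). ∎

**Definition 2.** Given $B\ge1$, a pair $(\tau,W)$ with $W\subseteq\{0,\dots,n\}$ is *admissible* if
$$\omega(\tau)\le B\qquad\text{and}\qquad\binom{|W|+r(\tau)}{r(\tau)}\le B.$$

The second condition is a trade-off: a large variance needs a wide window $W$, but it leaves few distinct parameters.

**Theorem 2.** *There is an absolute integer constant $C_0$ with the following property. Let $0<\delta\le\frac12$ and $B=\lceil n/\delta\rceil^{C_0}$. For every $P\in\mathcal B_n$, there exist $P^*\in\mathcal B_n$ and an interval $W$ such that*
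$$\|P-P^*\|_1\le\delta,\qquad P^*(W)\ge1-\delta,$$
*and $(\tau(P^*),W)$ is admissible.*

*Proof.* Set $L:=\log(n/\delta)>1$. We apply Lemma 3 as long as one of the three intervals has $r\ge3$ and the right-hand side of (3) is at most $\delta/n$. Each application lowers the total number of distinct values in the three open intervals, so there are at most $n$ of them. The result $P^*$ satisfies $\|P-P^*\|_1\le\delta$.

Split the values of $P^*$ in $(0,1)$ into at most five non-empty groups, given by the three intervals and the points $\frac13$ and $\frac23$. In a group with $r\ge3$ values, the stopping rule gives
$$(3/2)^r\rho^{r/2}<\frac{n^4}\delta,\qquad M<\frac{n^4}\delta\,10^r\rho^{r/2}.$$
Consequently,
$$r=O(L),\qquad\rho^r\le e^{O(L)},\qquad M\le e^{O(L)}.\tag{4}$$
If $r\le2$, then $\rho^r$ and $M$ are at most $n^2$, so (4) holds as well. The weight of $\tau(P^*)$ is the product of the numbers $2^rM$ over the groups, and is thus $e^{O(L)}$.

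Let $W$ consist of the points of $\{0,\dots,n\}$ within $t=v+6L$ of the mean of $P^*$. By (1), the mass outside $W$ is at most $2e^{-3t/8}\le2e^{-2L}\le\delta$. Moreover, $N:=|W|\le2v+13L$. For each group, (4) gives
$$\binom{N+r}r\le e^r\Big(1+\frac{2v}r\Big)^r\Big(1+\frac{13L}r\Big)^r\le(3e\rho)^re^{13L}\le e^{O(L)}.$$
Since $\binom{N+r+r'}{r+r'}\le\binom{N+r}r\binom{N+r'}{r'}$, the same bound holds for the total dimension. ∎

From now on, $B$ is as in Theorem 2.

### B. Critical points

Fix $W\subseteq\{0,\dots,n\}$ and rational numbers $c_j$, $h_j$, and $\alpha_j>0$ for $j\in W$. Whenever $P_j\ne h_j$ for all $j\in W$, we define
$$s(P):=\big(\operatorname{sign}(P_j-h_j)\big)_{j\in W},\qquad\Phi(P):=\sum_{j\in W}\big(c_jP_j+\alpha_j\log|P_j-h_j|\big).$$
The next result maximises $\Phi$ in all sign regions at once.

**Proposition 2.** *In time polynomial in $n/\delta$, one can compute a list of pairs $(s,\tilde P)\in\{\pm1\}^W\times\mathcal B_n$ with the following property. If $s(P^*)$ is defined and $(\tau(P^*),W)$ is admissible, then there are $P\in\mathcal B_n$ and a listed pair $(s,\tilde P)$ such that*
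$$s=s(P)=s(P^*),\qquad\Phi(P)\ge\Phi(P^*)-\delta,\qquad\|P-\tilde P\|_1\le\delta.$$

*Proof.* **The systems.** Take each $\tau$ such that $(\tau,W)$ is admissible and $r=r(\tau)\ge1$. Write $g_j(q):=P^\tau_j(q)-h_j$. The gradient of $\Phi\circ P^\tau$ is the rational map
$$\psi=\sum_{j\in W}\Big(c_j+\frac{\alpha_j}{g_j}\Big)\nabla g_j.$$
Lemma 1 applies with $G=\prod g_j$ and $D=n(n+2)$. Using a fine grid, we draw a vector $b_\tau$ of polynomial bit length, with $\|b_\tau\|_\infty\le\delta/(n2^{n+1})$, that is a regular value of $\psi$ with the required probability. Consider the system in $(q,u)$
$$u_j\,g_j(q)=\alpha_j\quad(j\in W),\qquad\sum_{j\in W}(c_j+u_j)\nabla g_j(q)=b_\tau.\tag{5}$$
Its solutions correspond to the points where $G\ne0$ and $\psi=b_\tau$. By the Schur complement formula, its Jacobian determinant at a solution is $\pm G\det\psi'$, which is not zero.

Each equation has degree at most $1$ in the block $u$ and at most $m$ in the block $q_m$. Hence the number $\mathcal C$ of Theorem 1 is
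$$\mathcal C=\binom{|W|+r}r\deg\tau\le B\deg\tau.$$
Formula (2) gives a straight-line program of polynomial size for the $P_j^\tau$ and their gradients. The coefficients of $P^\tau_j$ are integers of modulus at most $4^n$. After clearing denominators, Theorem 1 and Proposition 1 show that all the systems (5) can be solved in time polynomial in $n/\delta$.

**The list.** For each real solution, we record the signs of the $u_j$, which are those of the $g_j$. We approximate within $\delta/(2n)$ the complex roots of the polynomials
$$t^{d_m}-q_{m,1}t^{d_m-1}+q_{m,2}t^{d_m-2}-\cdots,$$
which takes polynomial time [13]. We project the approximations onto $[0,1]$ and use them as the entries of $x_m$. This always defines some $\tilde P\in\mathcal B_n$, and $\|P^\tau(q)-\tilde P\|_1\le\delta$ if $q\in K_\tau$. We also list the point masses whose sign vectors are defined, which accounts for the types of dimension zero.

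**Correctness.** Let $\tau=\tau(P^*)$. If $r(\tau)=0$, then $P^*$ is listed. Otherwise, we maximise
$$\Phi(P^\tau(q))-b_\tau\cdot q\quad\text{over}\quad\{q\in K_\tau:\ s(P^\tau(q))=s(P^*)\}.$$
This set is non-empty. The maximum is attained, because $K_\tau$ is compact and the function tends to $-\infty$ whenever some $g_j$ tends to zero. A maximiser $q$ satisfies $\Phi(P^\tau(q))\ge\Phi(P^*)-\delta/n$.

If $q$ is interior to $K_\tau$, then $\psi(q)=b_\tau$. Thus $q$ gives a real solution of (5), and we take $P=P^\tau(q)$. If not, Remark 1 shows that $P^\tau(q)$ has a type of smaller dimension, still admissible with $W$, and we repeat the argument from $P^\tau(q)$. There are at most $n$ maximisations, so the total loss is at most $\delta$. ∎

## IV. The Nearest Poisson Binomial Distribution

### A. Total Variation

The overlap is affine on each sign region. We use Proposition 2 twice, first to find the regions and then to optimise inside them.

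**Theorem 3.** *Given any distribution $H$ on $\{0,\dots,n\}$ and $\varepsilon\in(0,1)$, one can compute, in time polynomial in $n/\varepsilon$, some $\tilde P\in\mathcal B_n$ such that*
$$TV(H,\tilde P)\le\min_{P\in\mathcal B_n}TV(H,P)+\varepsilon.$$

*Proof.* Set $\delta=\varepsilon/6$, $\gamma=\delta/(n+1)^2$, and $\alpha=\gamma^2/4$. For every interval $W$ and every $\ell\in\{0,\dots,n+1\}$, put $h_j=H_j+\ell\gamma$ and proceed as follows.

1. Run Proposition 2 with $c_j=0$ and $\alpha_j=1$, and collect the sign vectors.
2. For each collected $s$, run it again with $\alpha_j=\alpha$, with $c_j=1$ if $s_j=-1$, and with $c_j=0$ otherwise.

We return the listed PBD nearest to $H$. The total time is polynomial.

Let $P^{\rm opt}$ be a minimiser, and let $P^*$ and $W$ be given for it by Theorem 2. For each $j$, at most one $\ell$ satisfies $|P^*_j-h_j|<\gamma/2$. There are $n+2$ values of $\ell$, so we may fix one for which $|P^*_j-h_j|\ge\gamma/2$ for all $j$.

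Define $\Omega(P):=\sum_{j\in W}\min\{h_j,P_j\}$. We have $h_j\ge H_j$, $\sum_j(h_j-H_j)\le\delta$, and $P^*(W)\ge1-\delta$. Therefore
$$\mathrm{ov}(H,P)\ge\Omega(P)-\delta\ \text{ for all }P,\qquad\Omega(P^*)\ge\mathrm{ov}(H,P^*)-\delta.\tag{6}$$

The first step finds $s=s(P^*)$. On the region with these signs, $\Omega(P)$ and $\sum_{j\in W} c_jP_j$ differ by a constant. Let $P$ and $\tilde P$ be provided by the second step. Since $|P_j-h_j|\le2$, the inequality $\Phi(P)\ge\Phi(P^*)-\delta$ yields
$$\Omega(P)\ge\Omega(P^*)-\alpha(n+1)\log(4/\gamma)-\delta\ge\Omega(P^*)-2\delta.$$
Together with (6), this gives
$$\mathrm{ov}(H,\tilde P)\ge\Omega(P)-2\delta\ge\mathrm{ov}(H,P^*)-5\delta\ge\mathrm{ov}(H,P^{\rm opt})-6\delta.\qquad∎$$

### B. Other losses and models

For $\eta\in(0,1)$, consider
$$\Lambda_\eta(P):=\sum_jH_j\log(1+P_j/\eta).$$
Up to an additive constant, this is the average log-likelihood of the data $H$ under the law proportional to $P_j+\eta$, that is, a PBD contaminated by uniform noise.

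**Theorem 4.** *The function $\Lambda_\eta$ can be maximised over $\mathcal B_n$ within $\varepsilon$ in time polynomial in $n/(\varepsilon\eta)$.*

*Proof.* Set $\delta=\varepsilon\eta/6$. For every interval, let $W$ be the set of its points with $H_j>0$. Admissibility passes to subsets. Run Proposition 2 with $c_j=0$, $h_j=-\eta$, and $\alpha_j=H_j$.

The terms of $\Lambda_\eta$ are non-negative, and those indexed by $W$ sum to $\Phi$ up to a constant. For the pair given by Theorem 2, the other terms of $\Lambda_\eta(P^*)$ sum to at most $\delta/\eta$. Since $\Lambda_\eta$ is $1/\eta$-Lipschitz in $\ell^1$, some listed PBD is within $4\delta/\eta$ of the maximum. We evaluate all candidates within $\delta$ and return the best. ∎

Polynomial losses need no window, and they may involve several PBDs.

**Theorem 5.** *Fix $k$. Let $F$ be a polynomial in the entries of $P^1,\dots,P^k$, of degree at most $2$ in each $P^i$, whose coefficients have absolute sum at most $\Gamma\ge1$. For $n_1,\dots,n_k\le n$, one can maximise or minimise $F$ over $\mathcal B_{n_1}\times\dots\times\mathcal B_{n_k}$ within $\varepsilon$ in time polynomial in $n\Gamma/\varepsilon$.*

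*Proof.* Moving each $P^i$ by $\delta$ in $\ell^1$ changes $F$ by at most $2k\Gamma\delta$, so we set $\delta=\varepsilon/(5k\Gamma)$. The proof of Theorem 2 uses $n$ only as an upper bound on the order. It thus suffices to consider tuples of types $\tau_1,\dots,\tau_k$ of weight at most $B$. Their total dimension $r$ is at most $k\log_2B$.

We follow the proof of Proposition 2, with (5) replaced by
$$\nabla_qF\big(P^{\tau_1}(q^1),\dots,P^{\tau_k}(q^k)\big)=b,\qquad\|b\|_\infty\le\frac\delta{k^2n2^{n+1}}.$$
Lemma 1 applies with $G=1$. Each equation has degree at most $2m$ in the block $q^i_m$, so
$$\mathcal C=\frac{2^r\,r!}{\prod_ir(\tau_i)!}\prod_i\deg\tau_i\le(2k)^r\prod_i\deg\tau_i .$$
By Proposition 1, the sum of these numbers is polynomial. The descent through boundaries has at most $kn$ steps, each losing at most $\delta/(kn)$. With the errors from Theorem 2 and from rounding, the total loss is at most $(4k\Gamma+1)\delta\le\varepsilon$. ∎

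With $k=1$, this computes the nearest PBD in Maximum Mean Discrepancy for every bounded kernel. Larger values of $k$ give the following.

**Corollary 1.** *For fixed $k$, samples from a distribution in either class below suffice to learn it properly to Total Variation error $\varepsilon$, in time polynomial in $n/\varepsilon$:*

- *mixtures of $k$ members of $\mathcal B_n$;*
- *laws of $\sum_{i\le n}w_iX_i$, with independent Bernoulli $X_i$ and known weights taking at most $k$ values.*

*Proof.* Both classes are supported on a known set of at most $S=(n+1)^k$ points. Put $\zeta=\varepsilon/(3\sqrt S)$. Polynomially many samples give an empirical law within $\zeta$ of the target in $\ell^2$. For mixtures, we enumerate the mixing weights on a grid that costs at most a further $\zeta$.

In both cases the model is affine in each of $k$ PBDs. Its squared $\ell^2$ distance from the empirical law satisfies the assumptions of Theorem 5, with $\Gamma$ polynomial in $n$, and its minimum is at most $4\zeta^2$. Minimising within $5\zeta^2$ gives a model within $4\zeta$ of the target in $\ell^2$, hence within $2\zeta\sqrt S\le\varepsilon$ in Total Variation. ∎

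For weighted sums, the learner in [3, Theorem 2] needs only $\tilde O(k/\varepsilon^2)\log n$ samples, far fewer than ours, but its time is $\mathrm{poly}\big(n^k\varepsilon^{-k\log^2(1/\varepsilon)}\big)$.

## V. Tight Bounds on the Sample Size

In this section, $H$ is known only through independent samples, and $\mathrm{OPT}:=\min_{P\in\mathcal B_n}TV(H,P)$.

### A. Lower bound

When $\mathrm{OPT}=0$, the sample size need not depend on $n$ [3]. For arbitrary $H$, a polynomial dependence is unavoidable below the factor $2$.

**Theorem 6.** *Let $\kappa\in[1,2)$, $\varepsilon=(2-\kappa)/12$, and $\xi\in(0,\frac12)$. For all large $n$, no algorithm using at most $n^{1/2-\xi}$ samples can return, for every $H$ and with probability at least $2/3$, some $P\in\mathcal B_n$ with $TV(H,P)\le\kappa\,\mathrm{OPT}+\varepsilon$.*

The proof, given in Appendix B, uses the moment matching method of [14], [15].

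**Remark 2.** An $\varepsilon$-approximate minimiser of the Kolmogorov distance is determined by $O(1/\varepsilon^2)$ samples. By Theorem 6, fitting in that distance to any fixed accuracy cannot guarantee a factor below $2$ in Total Variation.

### B. Upper bound

Theorem 3 attains the exponent $1/2$, with the best possible factor.

**Theorem 7.** *For every $H$ on $\{0,\dots,n\}$, given*
$$T=O\Big(\frac{\sqrt{n\log(2/\varepsilon)}+\log(1/\beta)}{\varepsilon^2}\Big)$$
*samples, one can compute in time polynomial in $n/\varepsilon$ some $P\in\mathcal B_n$ that satisfies $TV(H,P)\le\mathrm{OPT}+\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Let $\hat H$ be the empirical law and $\varepsilon'=\varepsilon/7$. By (1), every PBD has mass at least $1-\varepsilon'$ on one of $n+1$ intervals $W$ of length $w=O(\sqrt{n\log(2/\varepsilon)})$.

For each of them, $\sum_{j\in W}|H_j-\hat H_j|$ has expectation at most $\sqrt{w/T}\le\varepsilon'$. By the bounded differences inequality, it exceeds $2\varepsilon'$ with probability at most $e^{-T\varepsilon'^2/2}\le\beta/(2n+2)$. Outside these events,
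$$|TV(H,P)-TV(\hat H,P)|\le\sum_j\min\{P_j,|H_j-\hat H_j|\}\le3\varepsilon'$$
for all $P\in\mathcal B_n$. We apply Theorem 3 to $\hat H$ with accuracy $\varepsilon'$. ∎

The unsmoothed likelihood remains out of reach of our argument, because Theorem 2 gives no relative control of exponentially small probabilities. We leave it as a conjecture.

**Conjecture 1.** *For every distribution $H$ on $\{0,\dots,n\}$, the function $\sum_jH_j\log P_j$ can be maximised over $\mathcal B_n$ within $\varepsilon$ in time polynomial in $n/\varepsilon$.*

## Appendix A: Proof of Lemma 1

The critical values of $\psi$ form the projection onto $b$ of the set of $(q,t,b)\in\mathbb C^{2r+1}$ such that
$$tG=1,\qquad f_i=b_iG\quad(i\le r),\qquad\det\big(G\,\partial_lf_i-f_i\,\partial_lG\big)_{i,l}=0.$$
These are $r+2$ equations of degree at most $2rD$. By Bézout's inequality, the set has degree at most $(2rD)^{r+2}$.

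Its projection is constructible and, by Sard's theorem, has measure zero. The closure of the projection is therefore a proper algebraic subset of $\mathbb C^r$. Linear projections do not increase the degree, and a proper algebraic subset of degree $d$ lies in the zero set of a non-zero polynomial of degree at most $d$ [16]. The Schwartz–Zippel lemma gives the claim. ∎

## Appendix B: Proof of Theorem 6

**Two variables with equal moments.** Fix an integer $t\ge1/\xi$. For $R>1$ and $i=1,\dots,t$, set
$$\lambda_i:=\prod_{l\ne i}\frac{1-R^l}{R^i-R^l},$$
where $l$ ranges over $1,\dots,t$. By Lagrange interpolation, $\sum_i\lambda_if(R^i)=f(1)$ whenever $\deg f<t$. As $R\to\infty$, we have $\lambda_1\to1$ and $\lambda_i\to0$ for $i\ge2$. Hence $Z:=\sum\lambda_i^+=1+\sum\lambda_i^-$ tends to $1$. We fix $R$ such that $1/Z\ge1-\varepsilon$ and $3/R\le\varepsilon$.

Define $U$ and $V$ by
$$\mathbb P(U=1)=\frac1Z,\qquad\mathbb P(U=R^i)=\frac{\lambda_i^-}{ZR^i},\qquad\mathbb P(V=R^i)=\frac{\lambda_i^+}{ZR^i},$$
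with the remaining mass at $0$. Both have mean $1$ and are bounded by $R^t$. Their first $t$ moments agree, and $\mathbb P(V\ne0)\le1/R$.

**Two priors.** Let $\ell=\lfloor(n-1)/2\rfloor$ and let $\pi$ be the law $\mathrm{Bin}(\ell,\frac12)$, so that $\pi_j\le\ell^{-1/2}$. Both $\pi$ and its translate by $\ell+1$ belong to $\mathcal B_n$. With independent copies of $U$ and $V$, put
$$\tilde H_j=\tfrac12\pi_jU_j,\qquad\tilde H_{\ell+1+j}=\tfrac12\pi_jV_j,\qquad j=0,\dots,\ell,$$
and let $H$ be the normalisation of $\tilde H$. The second prior exchanges $U$ and $V$. We refer to the two halves as the $U$-side and the $V$-side.

**A learner identifies the prior.** The following statements hold with probability $1-o(1)$ as $n\to\infty$.

By Chebyshev's inequality, $\tilde H$ has mass $1+o(1)$ and $\sum_j\pi_j\mathbf 1_{\{U_j=1\}}\ge1-\varepsilon-o(1)$. The binomial law on the $U$-side then shows that $\mathrm{OPT}\le\frac12+\varepsilon$. A successful output $P$ thus has overlap with $H$ at least $1-\kappa(\frac12+\varepsilon)-\varepsilon\ge3\varepsilon$.

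Split $\mathbb Z$ into blocks of length $g=\lceil n^{1/4}\rceil$. By Hoeffding's inequality, every block contains at most $2g/R$ points of the $V$-side where $H$ is positive. Moreover, $H_j\le h:=R^t/\sqrt\ell$ for all $j$. For any PBD $P$, the sequence $f_j=\min\{P_j,h\}$ is unimodal, so its oscillations on the blocks sum to at most $2h$. The overlap of $P$ with the $V$-side is therefore at most
$$\frac{2g}R\sum_{\text{blocks}}\max f\le\frac2R(1+2gh)\le\frac3R\le\varepsilon.$$

A successful output hence has overlap at least $2\varepsilon$ with the $U$-side. By (1), up to mass $o(1)$, that side lies within $n/10$ of its centre and $P$ lies within $n/10$ of its mean. So the mean of $P$ is within $n/5$ of the centre of the $U$-side. The two centres are at least $n/2$ apart, and the output reveals the prior.

**The priors are indistinguishable.** Let $T=\lceil n^{1/2-\xi}\rceil$. Given $\tilde H$, observe independent Poisson counts with means $4T\tilde H_j$. With probability $1-o(1)$ their total is at least $T$, and they then provide $T$ independent samples from $H$.

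Under each prior the counts are independent. Each count is a Poisson mixture with mean $\theta U$ under one prior and $\theta V$ under the other, where $\theta=2T\pi_j=O(n^{-\xi})$. Expanding the Poisson probabilities in powers of $\theta$, we see that the $\ell^1$ distance between these two mixtures is at most
$$\sum_{i>t}\frac{(2\theta)^i}{i!}\,\big|\mathbb EU^i-\mathbb EV^i\big|=O(\theta^{t+1}).$$
The two joint laws are thus at distance $O(n^{1-\xi(t+1)})=o(1)$. This contradicts identification with probability $2/3-o(1)$ under both priors. ∎
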